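\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\ensuremath{\mathbb{P}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gc}{\gamma^{\mathrm{c}}}

\begin{document}

\begin{frontmatter}

\title{Packet Skipping and Network Coding on a Line of Memoryless Links: Exact Optimal Goodput with Lookahead and the Price of Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Packets arrive in a Poisson stream of rate $\lambda$ and must cross $N$ links in series within a fixed deadline $d$. The links offer transmission opportunities at the points of independent Poisson processes of rates $\mu_1,\dots,\mu_N$. We determine the largest goodput that any combination of skipping, scheduling and network coding can reach when buffers are unlimited and the opportunities are known $d$ time units ahead. It equals the hazard rate, at $d$, of a sum of independent exponential variables with rates $\lambda,\mu_1,\dots,\mu_N$, and skipping alone attains it. A similar formula holds for slotted erasure links. We then turn to causal policies, which have no lookahead. If the packet in service may be replaced, one of two local rules reaches at least a quarter of the optimum for all parameters, and a fraction tending to one for both very tight and very loose deadlines. Finally, take unit-rate links, $d=\tau N$ with $\tau>1$, and $\lambda>1-1/\tau$. The optimum with lookahead is then $1-1/\tau+O(1/N)$, while the optimum over all causal policies, coded or not, is $1-1/\tau-\Theta((\log N/N)^{2/3})$.
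\end{abstract}

\end{frontmatter}

\section{Introduction}

A packet that misses its deadline is of no use to the receiver, and on its way it has delayed other packets. A network that carries real-time traffic can therefore gain by refusing work. It may also gain by combining packets. Aoun et al.~\cite{aoun} quantified both effects at a single router with Poisson arrivals, exponential service and one waiting position. They computed the goodput, which is the rate of on-time deliveries, under a threshold rule for skipping and under XOR coding. They proposed larger topologies as a subject for further study.

Behind these computations lies a capacity question: how much goodput can skipping and coding deliver at best, when the deadline applies to a whole path? The question is difficult because the state of the network includes the age and position of every packet, and because discarding packets according to their age destroys the usual product form.

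In this paper we give an exact answer for a line of $N$ memoryless links with lookahead. Let $\mu_0=\lambda$ be the arrival rate and $\mu_1,\dots,\mu_N$ the link rates. Let
\[
S=E_0+E_1+\dots+E_N,
\]
where the $E_j$ are independent and exponential with rates $\mu_j$, and let $f$ be the density of $S$. We show that the optimal goodput for deadline $d$ is
\begin{equation}\label{eq:main}
\gamma^*=h(d;\mu_0,\dots,\mu_N):=\frac{f(d)}{\P(S>d)}.
\end{equation}
No policy exceeds this value, whatever its buffers, its coding operations and its knowledge of the future. It is attained by a source that knows the transmission opportunities of the next $d$ time units and skips exactly the packets that would be late. On a two-way line of broadcasting relays, XOR coding lets both flows attain their own values of \eqref{eq:main} at once.

In the second part of the paper we ask how much of $\gamma^*$ is left without lookahead. Let $\gc$ be the optimal goodput of causal policies, and put $\alpha=\P(S>d)$. When the packet in service may be replaced, we prove for all parameters that
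\begin{equation}\label{eq:ratio}
\max\Big\{\tfrac14,\ \alpha,\ 1-2\big(\log\tfrac1\alpha\big)^{-1/5}\Big\}\le \frac{\gc}{\gamma^*}\le 1 .
\end{equation}
For long overloaded lines of identical links, with $d$ proportional to $N$ and above the mean transit time, we also find the order of the difference: $\gamma^*-\gc=\Theta((\log N/N)^{2/3})$. We do not obtain an exact formula for $\gc$.

Section~\ref{sec:types} discusses service models and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the system. Section~\ref{sec:skip} computes the goodput of skipping with lookahead, and Section~\ref{sec:coding} shows that coding cannot improve on it. Causal policies are the subject of Section~\ref{sec:causal}, and Section~\ref{sec:concl} concludes.

\section{Service Models and Types of Policies}\label{sec:types}

We describe a link by a Poisson process of \emph{ticks}, at each of which it can carry one packet. A policy is \emph{causal} if it does not use future ticks or arrivals. It has \emph{lookahead} $d$ if it also knows the ticks of the next $d$ time units, as happens when access times follow a shared pseudo-random schedule. Lookahead concerns the links. We do not consider packets that have individual service requirements known in advance.

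An ordinary exponential server fits this description. The service in progress ends at the next tick, and ticks that find the server idle are wasted. The server is \emph{non-preemptive} if the packet is chosen when service starts, as in \cite{aoun}, and \emph{preemptive} if the choice can be changed up to the tick. Our upper bounds on goodput hold for both kinds and for all buffer sizes. As in \cite{aoun}, deadlines are firm and refer to the end of service, here on the last link.

\section{Related Work}\label{sec:related}

Exact loss formulas for a single queue with deadlines go back to Barrer~\cite{barrer}, and the case $N=1$ of \eqref{eq:main} is his formula for customers who leave at their deadline even during service. Single queues that admit only customers who will finish in time were studied by Gavish and Schweitzer~\cite{gavish} and by Das et al.~\cite{das}, from whom we take the term \emph{exact admission}. For networks, Lehoczky~\cite{lehoczky} and Kruk et al.~\cite{kruk} derived heavy-traffic limits for lead-times, and Ciucu and Mehri~\cite{ciucu} bounded sojourn time tails in tandems. Singh and Kumar~\cite{singh} found optimal multi-hop policies under constraints on average resource use, which decouple the packets. Tsanikidis and Ghaderi~\cite{tsanikidis} gave near-optimal policies for links of sufficiently large capacity. We know of no earlier closed form for the optimal goodput of a line of arbitrary length in which packets compete for single random transmission opportunities.

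The closest work on long lines is that of Domanovitz, Philosof and Khina~\cite{velocity}. They found the first-order relation between rate and delay per hop when all packets are forwarded in order over erasure links. The leading term $1-1/\tau$ in Theorem~\ref{thm:long} is the continuous-time form of that relation. Our theorem adds a converse for all skipping and coding policies, and the order of the next term. Streaming codes for lines with a bounded number of adversarial erasures are studied in \cite{streaming}. Wang and Chen~\cite{wang} showed that coding can increase the deadline-constrained throughput of a single flow in a general network, so the absence of a coding gain on a line needs proof. The two-way XOR scheme that we use is due to Wu, Chou and Kung~\cite{wu}.

The variable $S$ appears in the work of Yates~\cite{yates} as the age of information at the end of a line of preemptive servers, and our bound for the overwrite rule is a form of his result. Our main computation uses time reversal in the manner of Kelly~\cite{kelly}. It is related to the periodic Burke properties of Corwin, Gu and Sorensen~\cite{cgs} and Engel et al.~\cite{engel}, although we do not use their results. Section~\ref{sec:long} relies on published tail estimates for last passage percolation, which are stated there.

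\section{System Model}\label{sec:model}

There are nodes $0,\dots,N$, with $N\ge1$, and link $j$ leads from node $j-1$ to node $j$. Packets arrive at node $0$ at the points $a_1<a_2<\cdots$ of a process $\Pi_0$. Link $j$ ticks at the points of $\Pi_j$. The processes are independent, and the system is empty at time $0$. We consider two versions.
\begin{itemize}
\item \emph{Poisson model:} $\Pi_j$ is a Poisson process of rate $\mu_j>0$, and $d>0$.
\item \emph{Slotted model:} $\Pi_j$ contains each nonnegative integer independently with probability $p_j=1-q_j\in(0,1)$, and $d\ge0$ is an integer. A packet may cross several links in one slot. Fixed delays per hop can be included by subtracting their sum from $d$.
\end{itemize}
The \emph{environment} $\omega$ consists of $\Pi_0,\dots,\Pi_N$ and of any independent randomization used by the policy.

Packet $n$ has a payload $M_n$. The payloads are independent, uniform on a finite alphabet $\mathcal A$ with at least two letters, and independent of $\omega$. At each tick a link carries one symbol of $\mathcal A$. Let $X_0(t)$ be the list of payloads that have arrived by time $t$, and let $X_j(t)$ be the list of symbols carried by link $j$ by time $t$.

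A \emph{policy} specifies the symbols, measurably in $\omega$, subject to one condition: for fixed $\omega$, the list $X_j(t)$ is a function of $X_{j-1}(t)$ for all $j\ge1$ and all $t$. This covers skipping, reordering and arbitrary nonlinear coding. Headers and control messages that depend only on $\omega$ are free. The policy is causal if the functions used up to time $t$ depend only on the randomization and on the points of $\Pi_0,\dots,\Pi_N$ up to time $t$.

Packet $n$ is \emph{on time} if, for the given $\omega$, its payload is a function of $X_N(a_n+d)$. The goodput of a policy is
\[
\gamma=\limsup_{T\to\infty}\frac1T\,\E\,\#\{n: a_n\le T,\ \text{packet $n$ is on time}\}.
\]
Its supremum over all policies is $\gamma^*$, and its supremum over causal policies is $\gc$.

Under \emph{exact admission}, every node forwards packets uncoded in first-in-first-out (FIFO) order. The source admits a packet if and only if that packet would then reach node $N$ on time. Later arrivals do not affect this event, so the policy needs lookahead $d$ only.

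\section{Performance Analysis of Packet Skipping}\label{sec:skip}

\subsection{Goodput Analysis}

Inequalities between vectors are meant in every coordinate, including strict inequalities. A \emph{route} is a vector $x=(x_0,\dots,x_N)$ with $x_j\in\Pi_j$ for all $j$ and
\begin{equation}\label{eq:chamber}
x_0\le x_1\le\dots\le x_N\le x_0+d .
\end{equation}
Let $R(T)$ be the largest $k$ for which there is a chain of routes $x^1<\dots<x^k$ with $x^k_0\le T$.

The coordinatewise minimum of two routes is a route. Hence there is almost surely a least route $y^1$, a least route $y^2>y^1$, and so on.

\begin{lem}\label{lem:greedy}
Under exact admission, the $k$th admitted packet follows $y^k$. Exactly $R(T)$ of the packets that arrive by time $T$ are admitted.
\end{lem}

\begin{proof}
Suppose that the $k$th admitted packet follows $y^k$, and that the next admission is considered at time $a>y^k_0$. The FIFO trajectory of this packet is the least nondecreasing vector $z>y^k$ with $z_0=a$ and $z_j\in\Pi_j$. If the packet is admitted, then $z$ is a route, so $z\ge y^{k+1}$. If $a=y_0^{k+1}$, then $z\le y^{k+1}$, so the packet is admitted and $z=y^{k+1}$. The first packet is treated in the same way. Finally, induction gives $y^k\le x^k$ for every chain of routes.
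\end{proof}

\begin{thm}\label{thm:exact}
The ratio $R(T)/T$ converges almost surely and in mean. Its limit, the goodput of exact admission, is as follows.
\begin{enumerate}
\item[(a)] In the slotted model it is $\P(\hat S=d)/\P(\hat S\ge d)$. Here $\hat S=\sum_{j=0}^N \hat E_j$, and the $\hat E_j$ are independent with $\P(\hat E_j=k)=p_jq_j^k$ for $k\ge0$.
\item[(b)] In the Poisson model it is $f(d)/\P(S>d)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $R(T)$ is at most the number of arrivals, convergence in mean will follow from almost sure convergence. We begin with the slotted model.

The deadline closes the line into a ring. Let $\W$ be the set of $x\in\Z^{N+1}$ that satisfy \eqref{eq:chamber}, and extend each vector to all integer indices by $x_{j+N+1}=x_j+d$. Then \eqref{eq:chamber} says that the extended sequence is nondecreasing. The rotation $(\sigma x)_j=x_{j-1}$ is an order-preserving bijection of $\W$, and $\sigma x\le x$.

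Extend the processes to negative times. Call the site $(j,t)$, where $0\le j\le N$, \emph{open} if $t\in\Pi_j$. Call $x\in\W$ open if all sites $(j,x_j)$ are open. For $x,y,u\in\W$ define
\begin{align*}
P(x,y)&=\P(\text{$y$ is the least open vector that is}\ge x),\\
Q(x,u)&=\P(\text{there is no open $z$ with } x\le z<u),\\
\pi(x)&=\prod_{j=0}^N p_j\,q_j^{\,x_j-x_{j-1}}.
\end{align*}
All three are unchanged when $\one=(1,\dots,1)$ is added to every argument. The event $\{y^1=x^1,\dots,y^k=x^k\}$ depends only on sites $(j,t)$ with $t\le x^k_j$. Thus $(y^k)$ is a Markov chain that moves from $x$ to $y$ with probability $P(x+\one,y)$.

\smallskip
\noindent\emph{Step 1: Transition probabilities.}
Let $y\ge x$. We claim that $y$ is the least open vector $\ge x$ if and only if
\begin{enumerate}
\item[(i)] $y$ is open;
\item[(ii)] every site $(j,t)$ with $\max(x_j,y_{j-1})\le t<y_j$ is closed;
\item[(iii)] there is no open $z$ with $x\le z<\sigma y$.
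\end{enumerate}
Conditions (i) and (iii) are clearly necessary. If (ii) fails at $(j,t)$, then lowering $y_j$ to $t$ gives a smaller open vector $\ge x$. Conversely, assume (i)--(iii), and let $z$ be open with $x\le z\le y$. By (iii), $z_j\ge y_{j-1}$ for some $j$, and then (ii) forces $z_j=y_j$. This gives $z_{j+1}\ge y_j$, and hence $z_{j+1}=y_{j+1}$. Continuing around the ring, we get $z=y$.

The three conditions involve disjoint sets of sites. Therefore
\begin{equation}\label{eq:P}
P(x,y)=Q(x,\sigma y)\prod_{j=0}^N p_j\,q_j^{\,y_j-\max(x_j,y_{j-1})},\qquad x\le y .
\end{equation}
The factor $Q$ is complicated, but we will not have to evaluate it.

\smallskip
\noindent\emph{Step 2: Stationary distribution.}
Consider a second environment in which the sites $(j,t)$ are open with probability $p_{j+1}$, where $p_{N+1}=p_0$. Let $P^*(y,x)$ be the probability that, in this environment, $x$ is the greatest open vector $\le y$. Then $\sum_{x\le y}P^*(y,x)=1$.

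By the mirror image of Step~1, this event requires that $x$ be open, that the sites $(j,t)$ with $x_j<t\le\min(y_j,x_{j+1})$ be closed, and that no open $z$ satisfy $\sigma^{-1}x<z\le y$. The last inequalities are equivalent to $x+\one\le\sigma z<\sigma y+\one$. The rotation sends the site $(j,t)$ to $(j+1,t)$ for $j<N$, and $(N,t)$ to $(0,t-d)$. It thus turns the second environment into one with the original law. So the last requirement has probability $Q(x+\one,\sigma y+\one)=Q(x,\sigma y)$. After a shift of the index in the product,
\begin{equation}\label{eq:Pstar}
P^*(y,x)=Q(x,\sigma y)\prod_{j=0}^N p_j\,q_j^{\,\min(x_j,y_{j-1})-x_{j-1}},\qquad x\le y .
\end{equation}
Since $\max(a,b)+\min(a,b)=a+b$, Eqs.~\eqref{eq:P} and \eqref{eq:Pstar} give
\[
\pi(x)P(x,y)=\pi(y)P^*(y,x).
\]
Summing over $x$ and using shift invariance yields $\sum_x\pi(x)P(x+\one,y)=\pi(y)$.

Modulo multiples of $\one$, a vector of $\W$ is determined by its $N+1$ gaps $x_j-x_{j-1}$, which are nonnegative and have sum $d$. The gaps of $y^k$ form a finite Markov chain. All its transition probabilities are positive by \eqref{eq:P}, and its stationary distribution is $\pi/\P(\hat S=d)$.

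\smallskip
\noindent\emph{Step 3: A summation identity.}
We show that, for every $u\in\W$,
\begin{equation}\label{eq:sum}
\sum_{x\le u}\pi(x)Q(x,u)=\P(\hat S\ge d).
\end{equation}
Put $y=\sigma^{-1}u\ge u$. For $x\le y$ let $e_j=\min(x_j,u_j)-x_{j-1}\ge0$ be the exponents in \eqref{eq:Pstar}. If $x\le u$, then $e_0+\dots+e_N=d$ and $P^*(y,x)=\pi(x)Q(x,u)$. If $x\not\le u$, then $e_0+\dots+e_N<d$ and $Q(x,u)=1$, so that $P^*(y,x)=\prod_jp_jq_j^{e_j}$.

Each nonnegative integer vector $e$ with sum less than $d$ comes from exactly one $x$. To see this, extend $e$ periodically and iterate the equation $x_{j-1}=\min(x_j,u_j)-e_j$. As $m\to\infty$, both $x_m-e_j-\dots-e_m$ and $u_m-e_j-\dots-e_m$ tend to $+\infty$. The only possible solution is therefore
\[
x_{j-1}=\min_{m\ge j}\,(u_m-e_j-\dots-e_m).
\]
This sequence does solve the equation. It satisfies $x_{j+N+1}=x_j+d$ and $x_{j-1}\le\min(x_j,y_{j-1})$, so it lies in $\W$ and is $\le y$.

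It follows that the terms with $x\not\le u$ contribute $\P(\hat S<d)$ to the sum $\sum_{x\le y}P^*(y,x)=1$. The remaining terms give \eqref{eq:sum}.

\smallskip
\noindent\emph{Step 4: Mean time between deliveries.}
Given $y^k=y$ and an integer $t>y_N$, we have $y_N^{k+1}\ge t$ with probability $Q(y+\one,t\one)$. The stationary mean of $y^{k+1}_N-y^k_N$ is thus
\[
\sum_{y:\,y_0=0}\frac{\pi(y)}{\P(\hat S=d)}\sum_{t>y_N}Q(y+\one,t\one)
=\sum_{x\le 0}\frac{\pi(x)Q(x,0)}{\P(\hat S=d)}
=\frac{\P(\hat S\ge d)}{\P(\hat S=d)} .
\]
Here we substituted $x=y+\one-t\one$ and used \eqref{eq:sum}. The law of large numbers for Markov additive processes shows that $y^k_N/k$ converges almost surely to this mean. So does $y^k_0/k$, and (a) follows from Lemma~\ref{lem:greedy}.

\smallskip
\noindent\emph{Step 5: The Poisson model.}
Cut time into slots of length $\delta$, and declare a site open if the slot contains a point of the corresponding process. This is a slotted model with $q_j=e^{-\mu_j\delta}$. Write $h_\delta(m)$ for the limit in (a) with deadline $m$, and take $m=\lfloor d/\delta\rfloor$.

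Points that share their slot with another point of $\bigcup_j\Pi_j$ occur at rate $O(\delta)$. The routes of a chain use distinct points, or distinct sites in the slotted model. Deleting the routes that use a shared slot therefore costs $O(\delta)$ routes per unit time. After this deletion, a continuous chain gives a slotted chain with deadline $m+1$, and a slotted chain with deadline $m-1$ gives a continuous chain. Hence, almost surely,
\[
\frac{h_\delta(m-1)}{\delta}-O(\delta)\le\liminf\frac{R(T)}T\le\limsup\frac{R(T)}T\le\frac{h_\delta(m+1)}{\delta}+O(\delta).
\]
As $\delta\to0$ we have $\P(\hat S\ge m\pm1)\to\P(S>d)$. Also $\P(\hat S=m\pm1)/\delta\to f(d)$, because up to a factor $1+O(\delta)$ it is a Riemann sum for the convolution that defines $f(d)$. This proves (b).
\end{proof}

\begin{rem}
Let $S'=E_1+\dots+E_N$ be the transit time through an empty line. Then $f(d)=\lambda\,[\P(S>d)-\P(S'>d)]$, so the fraction of packets that are skipped is
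\[
\frac{\P(S'>d)}{\P(S>d)} .
\]
The goodput is symmetric in all $N+1$ rates, including the arrival rate. For lines without deadlines, the irrelevance of the order of the servers is due to Weber~\cite{weber}.
\end{rem}

\subsection{Numerical Results}

When all rates equal $1$, the goodput is Erlang's loss function with $N$ circuits and offered load $d$:
\[
h(d;1,\dots,1)=\frac{d^N/N!}{\sum_{k=0}^N d^k/k!}.
\]
Table~\ref{tab:erlang} lists some values. If the deadline equals the mean transit time of an empty line, the goodput vanishes as the line grows. Twice that deadline supports half of the link rate.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|}
\hline
 & $N=1$ & $N=2$ & $N=5$ & $N=10$ & $N\to\infty$\\
\hline
$d=N$ & 0.500 & 0.400 & 0.285 & 0.215 & 0\\
$d=2N$ & 0.667 & 0.615 & 0.564 & 0.538 & 0.5\\
$d=4N$ & 0.800 & 0.780 & 0.764 & 0.758 & 0.75\\
\hline
\end{tabular}
\caption{Goodput of exact admission when all rates equal $1$.}
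\label{tab:erlang}
\end{table}

\section{Performance Analysis of Network Coding}\label{sec:coding}

\subsection{Goodput Analysis}

Entropies are taken over the payloads, with $\omega$ fixed and with logarithms to base $|\mathcal A|$. They are therefore functions of $\omega$. For a function $Y$ of finitely many payloads, write
\[
I_n(Y)=I(M_n;Y\mid M_1,\dots,M_{n-1})\in[0,1].
\]
The chain rule gives
\begin{equation}\label{eq:chain}
\sum_n I_n(Y)=H(Y),\qquad \sum_{n:\,a_n>s}I_n(Y)=H(Y\mid X_0(s)).
\end{equation}
Put $g_n=I_n(X_N(a_n+d))$. If packet $n$ is on time, then $g_n=1$.

\begin{thm}\label{thm:coding}
In both models, every policy satisfies $\sum_{a_n\le T}g_n\le R(T)$ for all $T$, almost surely. Consequently exact admission is optimal, and $\gamma^*$ is given by the formulas of Theorem~\ref{thm:exact}.
\end{thm}

\begin{proof}
We extract a chain of routes from the flow of information. For $0\le j\le N$ let
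\[
A_j(t)=\sum_{a_n\le T}\min\{g_n,\ I_n(X_j(t))\}.
\]
This is a nondecreasing, right-continuous step function that vanishes for $t<0$ and jumps only at points of $\Pi_j$. It has three further properties.

First, its jumps have size at most $1$. Indeed, each $I_n(X_j(t))$ is nondecreasing in $t$, and by \eqref{eq:chain} their jumps at $t$ add up to $H(X_j(t))-H(X_j(t-))\le1$. Second, $A_j\le A_{j-1}$, by the data processing inequality. Third,
\[
A_0(t)=\sum_{a_n\le\min(t,T)}g_n\le A_N(t+d),
\]
by the definition of $g_n$. In particular, every $A_j$ eventually reaches the value $G=A_0(T)$.

For $1\le k\le\lceil G\rceil$ let $x^k_j=\min\{t:A_j(t)>k-1\}$, which is a point of $\Pi_j$. The second and third properties show that $x^k$ satisfies \eqref{eq:chamber}. The first shows that $x^k<x^{k+1}$. Since $x_0^k\le T$, we conclude that $G\le R(T)$.
\end{proof}

\begin{rem}
The bound is robust to decoding errors. If, for the given $\omega$, packet $n$ can be decoded by its deadline with error probability at most $\epsilon$, then Fano's inequality gives $g_n\ge1-\epsilon-1/\log_2|\mathcal A|$.
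\end{rem}

\subsection{Joint Coding and Skipping for Two Flows}

Coding becomes useful when two flows share the relays. Suppose that node $j$ has a Poisson clock of rate $\nu_j$, and that at each tick it broadcasts one symbol to its neighbours. A Poisson flow of rate $\lambda_1$ with deadline $d_1$ goes from node $0$ to node $N$. Another, of rate $\lambda_2$ with deadline $d_2$, goes the opposite way. All these processes are independent.

\begin{cor}\label{cor:twoway}
Under every policy the goodputs of the two flows satisfy
\[
\gamma_1\le h(d_1;\lambda_1,\nu_0,\dots,\nu_{N-1}),\qquad
\gamma_2\le h(d_2;\lambda_2,\nu_1,\dots,\nu_N).
\]
With lookahead $\max(d_1,d_2)$, exact admission and XOR coding attain both bounds simultaneously.
\end{cor}

\begin{proof}
Fix the payloads of flow 2. For $j\ge1$, the nodes $j,\dots,N$ learn about flow 1 only through the broadcasts of node $j-1$. So the broadcasts define a policy in the sense of Section~\ref{sec:model}, and Theorem~\ref{thm:coding} applies. The same holds for flow 2.

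To attain the bounds, run exact admission for each flow as if it were alone. At each tick, send the sum of the two packets that are due, with zero in place of a missing packet. The sum is taken in an abelian group on $\mathcal A$, which is XOR for bit strings. Each neighbour has already held the packet that is moving away from it, and recovers the other packet by subtraction.
\end{proof}

\section{Performance Analysis of Causal Policies}\label{sec:causal}

This section concerns a single flow in the Poisson model.

\subsection{Goodput Analysis for Arbitrary Lines}

We use two rules that need no communication between nodes. Under \emph{overwrite}, each node holds at most one packet, replaces it when a new one comes in, and forwards it at the next tick. This rule is preemptive. Under \emph{thinning at rate $r$}, the source admits each packet independently with probability $r/\lambda$, and all nodes use non-preemptive FIFO.

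\begin{thm}\label{thm:ratio}
Let $\alpha=\P(S>d)$. For all $N$, $d$ and $\mu_0,\dots,\mu_N$, either overwrite or thinning at a suitable rate has goodput at least
\[
\gamma^*\max\Big\{\tfrac14,\ \alpha,\ 1-2\big(\log\tfrac1\alpha\big)^{-1/5}\Big\}.
\]
In particular, \eqref{eq:ratio} holds.
\end{thm}

\begin{proof}
Fix $x\in(0,d]$. Consider times $t_0<\dots<t_N<t_{N+1}=t_0+x$ such that, for every $j\le N$, $t_j$ is the last point of $\Pi_j$ before $t_{j+1}$. Each $t_0$ belongs to at most one such tuple. By the Mecke formula, these tuples occur at rate
\[
\int\prod_{j=0}^N\mu_je^{-\mu_j(t_{j+1}-t_j)}\,dt_1\cdots dt_N=f(x).
\]
Under overwrite, induction on $j$ shows that the packet arriving at $t_0$ reaches node $j$ by time $t_j$, and that no newer packet does so before $t_{j+1}$. So this packet is on time, and
\begin{equation}\label{eq:over}
\gamma_{\rm over}\ge f(x)\qquad(0<x\le d).
\end{equation}
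Taking $x=d$ gives $\gamma_{\rm over}\ge\alpha\gamma^*$.

For $0<r<\min_{0\le j\le N}\mu_j$, let $\P_r$ be the law under which $E_j$ has rate $\mu_j-r$. The density of $S$ is then $f_r(x)\propto e^{rx}f(x)$, and it is log-concave. In a stationary FIFO tandem with Poisson input of rate $r$, the sojourn times of a packet are independent exponentials with rates $\mu_j-r$ \cite[Section~2.2]{kelly}. Hence
\begin{equation}\label{eq:thin}
\gamma_{\rm thin}\ge r\,\P_r(S\le d).
\end{equation}

Next let $h_r=f_r(d)/\P_r(S>d)$ and $\phi(x)=f_r(d+x)/f_r(d)$. On $[0,\infty)$ the function $\phi(x)-e^{-h_rx}$ has integral zero. By log-concavity it is first nonnegative and then nonpositive. Therefore $1/\gamma^*=\int_0^\infty e^{-rx}\phi(x)\,dx\ge1/(r+h_r)$, that is,
\begin{equation}\label{eq:tilt}
\gamma^*\le r+\frac{f_r(d)}{\P_r(S>d)}.
\end{equation}
As $r$ varies, $\P_r(S>d)$ takes every value in $(\alpha,1)$.

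For the constant $1/4$ we may assume $\alpha<1/2$. The median $m$ of $S$ under $\P$ is then less than $d$. Choose $r$ so that $d$ is the median under $\P_r$. Lowering its rate makes an exponential variable larger in the dispersive order, and this order is preserved by sums of independent variables with log-concave densities \cite[Section~3.B]{shaked}. The order means that the densities are ordered at equal quantiles, so $f_r(d)\le f(m)$. Eqs.~\eqref{eq:over}--\eqref{eq:tilt} now give $\gamma^*\le2\gamma_{\rm thin}+2\gamma_{\rm over}$.

For the last bound put $\Lambda=\log(1/\alpha)$ and $\eta=\Lambda^{-1/5}$. We may assume $\Lambda>32$, so that $\alpha<\eta<1/2$. Choose $r$ with $\P_r(S>d)=\eta$, and put $b_j=r/(\mu_j-r)$ and $v^2=\sum_jb_j^2=r^2\,\mathrm{Var}_r(S)$. Apply data processing for relative entropy to the event $\{S>d\}$:
\[
\eta\Lambda-\log2\le D(\P_r\|\P)=\sum_j\big(b_j-\log(1+b_j)\big)\le v^2/2 .
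\]
This yields $v\ge\eta^{-2}$. A log-concave density is at most the reciprocal of its standard deviation \cite[Lemma~5.5]{lovasz}, so $f_r(d)\le r/v\le r\eta^2$. Thus $\gamma^*\le r(1+\eta)$ by \eqref{eq:tilt}, and $\gamma_{\rm thin}\ge r(1-\eta)\ge(1-2\eta)\gamma^*$.
\end{proof}

\subsection{Goodput Analysis for Long Lines}\label{sec:long}

From now on $\mu_1=\dots=\mu_N=1$ and $d=\tau N$. We fix $\tau>1$ and $\lambda>r$, where
\[
r=1-1/\tau,\qquad \beta=(\tau-1)^2 .
\]
The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and $\lambda$ and may change from line to line.

\begin{thm}\label{thm:long}
Under these assumptions $\gamma^*=r+O(1/N)$, and for all large $N$,
\[
r-C\Big(\frac{\log N}{N}\Big)^{2/3}\le\gc\le r-c\Big(\frac{\log N}{N}\Big)^{2/3}.
\]
The lower bound is reached by skipping at the source, without feedback, followed by non-preemptive FIFO. The upper bound holds for all causal policies, including centralized ones that code.
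\end{thm}

The upper bound has a simple explanation. A causal policy must move packets most of the way down the line before it knows how fast the last links will be. It then meets many nearly independent fluctuations of size $N^{1/3}$. It must either leave room for the worst of them or waste the transmissions it has already made. We first collect the estimates that make this precise.

\subsubsection*{Passage Times and Cuts}

Let $L(m,n)$ be the time that $m$ packets, all present at time $0$, need to cross $n$ unit-rate links in FIFO order. This is the last passage time of an $m\times n$ array of exponential weights \cite{glynn}. It has the law of the largest eigenvalue of a complex Wishart matrix \cite[Proposition~1.4]{johansson}. We use three known estimates.

An identity of Rains \cite[Proposition~2.1 and Lemma~3.1]{ejs} implies that $\E e^{(w-z)L(m,n)}\le(w/z)^m((1-z)/(1-w))^n$ for $0<z<w<1$. Take $w=x+\delta$ and $z=x-\delta$. For $x$ near $r$, $0<\delta\le c$, and all $m,n\ge1$ and $y\ge0$, Markov's inequality gives
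\begin{equation}\label{eq:rains}
\P\Big(L(m,n)\ge\frac mx+\frac n{1-x}+y\Big)\le e^{-2\delta y+C\delta^3(m+n)}.
\end{equation}
If $m/n$ stays in a fixed compact subset of $(0,\infty)$ and $n$ is large, then
\begin{align}
\P\big(L(m,n)\le(\sqrt m+\sqrt n)^2-yn^{1/3}\big)&\le Ce^{-cy} &&(y\ge0),\label{eq:left}\\
\P\big(L(m,n)>(\sqrt m+\sqrt n)^2+yn^{1/3}\big)&\ge e^{-Cy^{3/2}} &&(C\le y\le cn^{2/3}).\label{eq:right}
\end{align}
These follow from \cite[Theorem~2]{ledoux} and \cite[Theorem~1.3(ii)]{bbbk}, respectively.

For $i<k$, a \emph{cut} from $(i,s)$ to $(k,t)$ is a sequence $s=u_i\le u_{i+1}\le\dots\le u_k=t$. Its size is $\sum_{j=i+1}^k\#(\Pi_j\cap(u_{j-1},u_j])$. Let $K_{i,k}(s,t)$ be the least size of such a cut. A queue that is empty at time $s$, with cumulative input $A$ and tick process $\Pi$, has cumulative output $\min_{s\le u\le t}\{A(u)+\#(\Pi\cap(u,t])\}$. Iterating this formula shows that $K_{i,k}(s,t)$ is the number of packets that the links $i+1,\dots,k$ deliver during $(s,t]$ from an unlimited supply at node $i$. Hence
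\begin{equation}\label{eq:KL}
\P(K_{i,k}(s,t)\ge m)=\P(L(m,k-i)\le t-s).
\end{equation}
Under any policy $X_j(u_{j-1})$ is a function of $X_{j-1}(u_{j-1})$. So $H(X_j(u_j)\mid X_{j-1}(u_{j-1}))$ is at most the $j$th term in the size of the cut. Summing over $j$ gives
\begin{equation}\label{eq:cut}
H(X_k(t)\mid X_i(s))\le K_{i,k}(s,t).
\end{equation}

Consider the deficit $\xi=\beta n-K_{i,i+n}(s,s+\tau^2n)$, with positive and negative parts $\xi^+$ and $\xi^-$. For large $n$,
\begin{equation}\label{eq:xi}
\E\xi^-\le Cn^{1/3},\qquad \P(\xi\ge yn^{1/3})\ge e^{-Cy^{3/2}}\quad(C\le y\le\log n).
\end{equation}
For the first bound, note that $(\sqrt m+\sqrt n)^2-\tau^2n\ge m-\beta n$ when $m\ge\beta n$, and sum \eqref{eq:left} over $\beta n\le m\le2\tau^2n$ using \eqref{eq:KL}. Larger $m$ contribute $O(1)$, since $K$ is at most a Poisson variable of mean $\tau^2n$. The second bound follows from \eqref{eq:right} and \eqref{eq:KL} with $m=\lfloor\beta n-yn^{1/3}\rfloor$.

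\begin{lem}\label{lem:max}
Let $\Delta=\lceil N^{9/10}\rceil$ and $m_0=\lfloor N^{1/20}\rfloor$. Let $n_i=n_0+i\Delta$ and $k_i=N-n_i$, where $n_0$ is an integer with $cN\le n_0\le N/2$. Put
\[
\xi_i=\beta n_i-K_{k_i,N}(0,\tau^2n_i),\qquad 1\le i\le m_0 .
\]
For large $N$, every set $J\subseteq\{1,\dots,m_0\}$ with $|J|\ge m_0/2$ satisfies
\[
\E\max_{i\in J}\xi_i^+\ge cN^{1/3}(\log N)^{2/3}.
\]
\end{lem}

\begin{proof}
Call a cut for $\xi_i$ \emph{narrow} if $|u_j-\tau^2(j-k_i)|\le\Delta/3$ for all $j$. Define $\tilde\xi_i\le\xi_i$ by minimizing over narrow cuts only. On link $j$, these cuts use only ticks within distance $\Delta/3+\tau^2$ of $\tau^2(j-k_i)$. Those intervals are disjoint for different $i$, so the $\tilde\xi_i$ are independent.

Let $\eta=N^{-1/5}$. Apply \eqref{eq:rains} and \eqref{eq:KL} with $x=r\pm\eta$, $y=N^{3/5}$, $\delta=N^{-1/3}$ and $m=\lfloor x(t-y)-nx/(1-x)\rfloor$. Outside an event of probability $e^{-N^c}$, we obtain for both values of $x$ that
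\[
K_{j,j+n}(s,s+t)\ge xt-\frac{nx}{1-x}-CN^{3/5}.
\]
The inequality is trivial if $m\le0$. It holds simultaneously for all $j$ and $n$ and all time intervals in $[0,\tau^2N]$, by a union bound over integer endpoints and monotonicity in the interval. Write $t=\tau^2n+v$ and expand $x/(1-x)=\tau-1\pm\tau^2\eta+O(\eta^2)$. With the better choice of sign, the bound becomes
\[
K_{j,j+n}(s,s+\tau^2n+v)\ge\beta n+rv+\eta|v|-CN^{3/5}.
\]

A cut for $\xi_i$ that is not narrow splits into two cuts with parameters $v$ and $-v$, where $|v|>\Delta/3$. Its size is then at least $\beta n_i+2\eta\Delta/3-CN^{3/5}>\beta n_i$. So $\tilde\xi_i^+=\xi_i^+$ outside the exceptional event. If $c$ is small enough, \eqref{eq:xi} now gives
\[
\P\big(\tilde\xi_i\ge cN^{1/3}(\log N)^{2/3}\big)\ge N^{-1/40}.
\]
By independence, this happens for some $i\in J$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
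\emph{Step 1: The value of $\gamma^*$.}
Let $\varphi$ be the gamma density of $S'=E_1+\dots+E_N$, and let $r_N=1-(N-1)/d$. The ratio $\varphi(d+x)/\varphi(d)$ equals $(1+x/d)^{N-1}e^{-x}$ for $x>-d$. For all real $x$ it lies between $e^{-r_Nx}(1-Cx^2/N)$ and $e^{-r_Nx}$. Integration gives
\[
\frac{\P(S'>d)}{\varphi(d)}=\frac1r+O(1/N),\qquad \frac{f(d)}{\varphi(d)}=\frac{\lambda}{\lambda-r}+O(1/N).
\]
Hence $1/\gamma^*=1/\lambda+\P(S'>d)/f(d)=1/r+O(1/N)$.

\smallskip
\noindent\emph{Step 2: The lower bound on $\gc$.}
Let $\epsilon=A(\log N/N)^{2/3}$ for a large constant $A$. Put $\rho=r-2\epsilon$ and $q=\lceil N^{1/4}\rceil$. Divide time into blocks of length $q/\rho$, admit the first $q$ arrivals of each block, and use FIFO. Since $\lambda>r$, the admission rate is at least $\rho-e^{-cq}$. Any $m$ consecutive admitted packets span a time of at least $(m-2q)/\rho$.

By the FIFO recursion, the delivery time of the $k$th admitted packet is a maximum over $1\le m\le k$. The $m$th term is the admission time of packet $k-m+1$ plus a variable distributed as $L(m,N)$. With $x=r-\epsilon$ and $N$ large,
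\[
\tau N+\frac{m-2q}{\rho}\ge\frac mx+\frac N{1-x}+c\epsilon(m+N).
\]
Apply \eqref{eq:rains} with $\delta$ a small multiple of $\sqrt\epsilon$. The packet is late with probability at most
\[
\sum_{m\ge1}e^{-c\epsilon^{3/2}(m+N)}\le C\epsilon^{-3/2}N^{-cA^{3/2}},
\]
which is below $1/N$ if $A$ is large. Thus $\gc\ge r-3\epsilon$.

\smallskip
\noindent\emph{Step 3: A good policy wastes little.}
Fix a large $N$ and a causal policy with goodput $\gamma$. Put
\[
B=(r-\gamma)^+N+N^{1/3}.
\]
It remains to show that $B\ge cN^{1/3}(\log N)^{2/3}$. Define
\[
\ell=\Big\lfloor\frac{(1+1/\tau)N}2\Big\rfloor,\quad b=\frac{N-\ell}2,\quad U=\tau^2N-d,\quad V=\tau^2\ell-d .
\]
Then $rU=\beta N$ and $V=U/2+O(1)$. Recall that $g_n=I_n(X_N(a_n+d))$, and let
\[
z_n=I_n(X_\ell(a_n+d-b)),\qquad w_n=(z_n-g_n)^+ .
\]
Thus $w_n$ measures information that reaches node $\ell$ early but is not delivered on time. Write $G(s,t]$, $Z(s,t]$ and $W(s,t]$ for the sums of $g_n$, $z_n$ and $w_n$ over $a_n\in(s,t]$.

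The policy need not be stationary, so we average over time. Let $\zeta$ be uniform on $[0,T]$ and independent of $\omega$. By the definition of $\gamma$, there are arbitrarily large $T$ for which
\begin{equation}\label{eq:G}
\E G(\zeta+s,\zeta+s+U]\ge\gamma U-1\ge\beta N-CB\qquad(0\le s\le2U).
\end{equation}
Fix such a $T$. By \eqref{eq:cut}, $g_n\le z_n$ unless $K_{\ell,N}(a_n+d-b,a_n+d)\ge1$. Given the arrivals, this event has probability $\P(L(1,2b)\le b)\le e^{-cN}$. So also
\begin{equation}\label{eq:Z}
\E Z(\zeta+s,\zeta+s+U]\ge\beta N-CB\qquad(0\le s\le2U).
\end{equation}

For $0<k<N$ and $s\ge0$, put $u=s+\tau^2k$ and $t=s+\tau^2N=s+U+d$. Eqs.~\eqref{eq:chain} and \eqref{eq:cut} give
\begin{equation}\label{eq:two}
\sum_{a_n>s}I_n\big(X_k(u),X_N(t)\big)\le K_{0,k}(s,u)+K_{k,N}(u,t).
\end{equation}
The terms with $a_n\le s+U$ are at least $g_n$. If $k=\ell$, those with $a_n\le s+V$ are at least $\max(g_n,z_n)=g_n+w_n$. In that case the left side is at least $G(s,s+U]+W(s,s+V]$, and by \eqref{eq:xi} the right side has mean at most $\beta N+CN^{1/3}$. Cover $(\zeta,\zeta+2U]$ by at most five intervals of length $V$ and use \eqref{eq:G}. For $W_0=W(\zeta,\zeta+2U]$ we get
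\begin{equation}\label{eq:W}
\E W_0\le CB .
\end{equation}

\smallskip
\noindent\emph{Step 4: The policy must commit in advance.}
Use the notation of Lemma~\ref{lem:max} with $n_0=\lfloor b/(2\tau^2)\rfloor$, so that $\tau^2n_i\le b$ for all $i\le m_0$. Put $s_i=\zeta+\tau^2i\Delta$. The time $u=s_i+\tau^2k_i$ does not depend on $i$. Define
\[
\xi_i=\beta n_i-K_{k_i,N}(u,u+\tau^2n_i),\qquad
D_i=K_{0,k_i}(s_i,u)+\beta n_i-Z(s_i,s_i+U].
\]
Let $\mathcal F$ be generated by $\zeta$, the randomization, and all points up to time $u$. If $a_n\le s_i+U$, then $a_n+d-b\le u+\tau^2n_i-b\le u$. Because the policy is causal, each $D_i$ is therefore $\mathcal F$-measurable. The family $(\xi_i)$ is independent of $\mathcal F$ and has the law considered in Lemma~\ref{lem:max}.

We have $Z(s_i,s_i+U]\le G(s_i,s_i+U]+W_0$. Together with \eqref{eq:two} for $k=k_i$, this gives
\begin{equation}\label{eq:key}
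\xi_i\le D_i+W_0 .
\end{equation}
By \eqref{eq:xi} and \eqref{eq:Z}, $\E D_i\le CB$. By \eqref{eq:key}, $D_i^-\le\xi_i^-+W_0$, so $\E D_i^-\le CB$ by \eqref{eq:xi} and \eqref{eq:W}. Hence $\E D_i^+\le CB$.

Let $\bar D=(2/m_0)\sum_{i=1}^{m_0}D_i^+$ and $J=\{i:D_i\le\bar D\}$. The set $J$ is $\mathcal F$-measurable and has at least $m_0/2$ elements. Apply Lemma~\ref{lem:max} conditionally on $\mathcal F$, and then use \eqref{eq:key}:
\[
cN^{1/3}(\log N)^{2/3}\le\E\max_{i\in J}\xi_i^+\le\E\bar D+\E W_0\le CB .
\]
The constants do not depend on the policy, so the proof is complete.
\end{proof}

\section{Conclusions}\label{sec:concl}

On a line of independent memoryless links with memoryless arrivals and a common firm deadline, the best goodput with lookahead is a hazard rate. Skipping at the source attains it. Coding within a flow adds nothing to this optimum, while XOR coding lets two opposite flows attain it together over broadcasting relays. In the Poisson model with preemption, the formula also gives the causal optimum within a factor of four. On long overloaded lines of unit-rate links with $d=\tau N$ and $\tau>1$, causality costs $\Theta((\log N/N)^{2/3})$.

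Several questions remain open. We do not know the best constant in \eqref{eq:ratio} or the leading constant in Theorem~\ref{thm:long}. We also do not know whether coding can improve on the best causal uncoded policy for a single flow. Finally, for the one-position buffers of \cite{aoun} our upper bounds still apply, but the exact optimum is unknown.

\end{document}
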